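# Finitary Codings with Exponential Tails for Finitely Dependent Variables and Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

Holroyd and Liggett constructed a stationary 1-dependent 4-coloring and a stationary 2-dependent 3-coloring of the integers. Both can be computed from i.i.d. labels by inspecting a window of random finite radius. It has been conjectured that, for any coloring with these parameters, this radius must have infinite mean. We disprove the conjecture in both cases. We first prove a coding theorem for finitely dependent processes, starting from a coupling used in McDiarmid-type inequalities for graph-dependent variables. The theorem is stated in terms of a quantity that we call cut complexity. We then show that the cut complexity of the two colorings decays faster than exponentially. It follows that both are finitary factors of i.i.d. processes with exponential tails on the coding radius, and that both are functions of countable-state Markov chains.

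## 1 Introduction

Finite dependence is one of the simplest relaxations of independence. It asks that groups of variables be independent whenever they are more than a fixed distance apart. The obvious way to obtain it is to apply a rule of bounded range to independent and identically distributed (i.i.d.) labels, which gives a block factor. Not every finitely dependent process arises in this way [1, 2]. One therefore allows the rule to inspect a window of random finite size. The resulting process is called a finitary factor, and the radius of the window is called the coding radius.

Proper colorings are the main test case. No proper coloring of $\mathbb Z$ with finitely many colors is a block factor, and no stationary 3-coloring is 1-dependent [3]. Nevertheless, Holroyd and Liggett [4] constructed stationary $k$-dependent $q$-colorings for $(k,q)=(1,4)$ and $(2,3)$, which are thus the two minimal pairs. Finitely dependent colorings have since been constructed on all graphs of bounded degree [5], and other local constraints are studied in [6].

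Holroyd [7] showed that the 4-coloring is a finitary factor with a power-law bound on the coding radius $R$. Holroyd, Hutchcroft and Levy [8] used Mallows permutations to build different colorings whose coding radii have exponential tails, for $(k,q)=(1,5)$, $(2,4)$ and $(3,3)$. This covers every feasible pair except the two minimal ones. Spinka [9] proved that every stationary finitely dependent process with countably many values is a finitary factor. For the 4-coloring he obtained $\Pr(R>r)\le 8/r$. To our knowledge this is the best previous bound, and it just fails to give a finite mean.

Is this failure unavoidable? The expected answer has been yes. The following conjecture comes from [7, 8]; see also [9, Section 1.2].

> **Conjecture.** If $(k,q)=(1,4)$ or $(2,3)$, then no $k$-dependent $q$-coloring of $\mathbb Z$ is a finitary factor of an i.i.d. process with finite expected coding radius.

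In this paper, we show that the conjecture is false for both pairs. The Holroyd–Liggett colorings themselves have codings with $\Pr(R>r)\le Ce^{-cr}$.

Our starting point is the coupling with which Zhang, Liu, Wang and Wang [10] proved McDiarmid-type inequalities for graph-dependent variables. They expose a dependency tree from the leaves to the root and show that a change in the exposed variable can be absorbed by its parent alone. On $\mathbb Z$, this means that futures with different pasts can be made to differ only in their first $k$ letters. One such step is enough for concentration. A coding must repeat the step for all pasts at once, and the discrepancy must eventually disappear. We show that it does if every word can be rewritten, up to very unlikely events, as a linear combination of patterns that leave $k$ consecutive letters unspecified. For the two minimal pairs, such a rewriting follows from a short algebraic identity.

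Section 2 fixes notation and recalls the colorings. Section 3 presents the coupling and the coding theorem. Section 4 applies the theorem to colorings, and Section 5 lists some remaining questions. Full proofs are in the appendices.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet, $k\ge1$ is an integer, and $X=(X_i)_{i\in\mathbb Z}$ is a stationary $\Sigma$-valued process. A random variable $R\ge 0$ has *exponential tails* if $\Pr(R>r)\le Ce^{-cr}$ for some $C,c>0$ and all $r\ge0$.

**Definition 2.1 (Finite Dependence).** The process $X$ is *$k$-dependent* if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $|i-j|>k$ for all $i\in I$ and $j\in J$. It is a *$q$-coloring* if $\Sigma=\{1,\dots,q\}$ and almost surely $X_i\ne X_{i+1}$ for all $i$.

**Definition 2.2 (Finitary Coding).** Let $U=(U_i)_{i\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. A *finitary coding* of $X$ is a measurable map $\varphi$ that commutes with translations, such that $\varphi(U)$ has the law of $X$ and $\varphi(U)_0$ is determined by $(U_i)_{|i|\le R}$ for an almost surely finite stopping time $R$. The least such $R$ is the *coding radius*.

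**Definition 2.3 (Regeneration).** The process $X$ is *exponentially regenerative* if there is a random partition of $\mathbb Z$ into intervals, jointly stationary with $X$, with the following property. Given that an interval starts at $0$, the words of $X$ on successive intervals are i.i.d., and their lengths have exponential tails.

Such a process is a function of a stationary countable-state Markov chain, whose state is the current word together with the position in it.

The only result on the colorings needed for our main theorem is the following. A word is *proper* if its adjacent letters differ, and $\widehat w_i$ denotes $w$ with its $i$-th letter deleted.

**Theorem 2.4 (Holroyd–Liggett [4]).** *Let $(k,q)=(1,4)$ or $(2,3)$. There is a stationary $k$-dependent $q$-coloring whose word probabilities satisfy $P(\varnothing)=1$ and, for every proper word $w$ of length $n\ge1$,*

$$
P(w)=\frac{1}{(q-2)n+2}\sum_{i=1}^nP(\widehat w_i).\tag{1}
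$$

For a general $X$ and $w\in\Sigma^n$, write $P(w)=\Pr(X_1\cdots X_n=w)$. A word is *null* if $P(w)=0$. A *past* is a finite word that is not null, possibly the empty word $\varnothing$. The *state* of a past $x$ is the function on words

$$
s_x(w)=P(xw)/P(x).
$$

It describes the conditional law of the letters that follow $x$.

A *pattern* of length $n$ is a formal real linear combination of words of length $n$. We extend concatenation bilinearly to patterns, and we extend $P$ and $s_x$ linearly. For a pattern $f$, let $|f|$ be the pattern whose coefficients are the absolute values of those of $f$. The *gap* is the pattern $\diamond=\sum_{a\in\Sigma^k}a$. If $X$ is $k$-dependent, then for all pasts $x$ and words $u,v$,

$$
s_x(u\diamond v)=s_x(u)P(v).\tag{2}
$$

## 3 Finitary Codings for Finitely Dependent Variables

In this section $X$ is $k$-dependent. We first couple the futures of all pasts. We then introduce cut complexity, state the coding theorem, and estimate the cut complexity in simple examples.

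### 3.1 Coupling All Pasts

An *update* of length $n>k$ consists of a word $w\in\Sigma^{n-k}$ with law $P$ and an independent family $(e_a)_{a\in\Sigma^k}$ of i.i.d. exponential variables with mean $1$. For a past $x$, put

$$
p_x(a)=\frac{s_x(aw)}{P(w)},\qquad a_x=\operatorname*{arg\,min}_{a\in\Sigma^k}\frac{e_a}{p_x(a)},
$$

where $e_a/0=\infty$. By (2), $p_x$ is a probability vector. We say that the update *writes* $a_xw$ and turns $x$ into the past $xa_xw$. It *splits* a set of pasts if $a_x$ is not constant on that set. Finally, put

$$
\kappa=|\Sigma|^{-k}\,\frac{\min_ae_a}{\max_ae_a}.
$$

**Lemma 3.1.** *An update of length $n$ has the following properties.*

1. *For each past $x$, the word $a_xw$ has law $s_x$ on $\Sigma^n$.*
2. *Almost surely, $s_x(a_xw)\ge\kappa P(w)$ for all pasts $x$.*
3. *A nonempty set $\mathcal X$ of pasts is split with probability at most $\sum_{z\in\Sigma^n}\sup_{x,y\in\mathcal X}|s_x(z)-s_y(z)|$.*

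This is a simultaneous version of the coupling in [10, Lemmas A.2 and A.3]. The first $k$ sites play the role of the parent vertex, and all the other new letters are shared. Sampling separated blocks first and filling the spaces later is also the basis of Spinka's coding [9]. Exponential clocks are a known way to couple many distributions at once; see [11]. The proof is in Subsection A.1.

### 3.2 Exponential Tails via Cut Complexity

By (2), the past has no influence on the part of a pattern that lies behind a gap. We therefore try to express every word through patterns with gaps, and we measure what is left over.

**Definition 3.2 (Cut Approximation).** Let $\mathcal C_n$ be the linear span of the null words of length $n$ and the patterns $u\diamond v$ of length $n$, where $u$ and $v$ are words, possibly empty. For patterns of length $n$, write $f\equiv g$ if $f-g\in\mathcal C_n$. A *cut approximation* of a word $w$ is a pattern $N$ with $N\equiv w$.

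Multiplying a member of $\mathcal C_n$ on either side by a word of length $m$ gives a member of $\mathcal C_{n+m}$. Hence $f\equiv g$ and $f'\equiv g'$ imply $ff'\equiv gg'$.

**Definition 3.3 (Cut Complexity).** For a pattern $N$, let $\nu(N)=\sup_xs_x(|N|)$, where $x$ ranges over all pasts. The *cut complexity* of $X$ at length $n$ is

$$
\theta_n=\sum_{w\in\Sigma^n}\ \inf_{N\equiv w}\nu(N).
$$

We can now state the coding theorem.

**Theorem 3.4.** *Let $X$ be a stationary $k$-dependent process on a finite alphabet, and suppose that $\theta_n<1$ for some $n\ge1$. Then $X$ has a finitary coding whose radius has exponential tails. Moreover, $X$ is exponentially regenerative.*

The proof uses the cut approximations to define a distance between states. Reading a word acts linearly on unnormalized states. By (2), this action is the sum of a map of finite rank and a map that is small for our distance. Together with a merging argument, this shows that a long update which does not split a set of pasts typically shrinks its diameter by a large factor. The chance of a later split then decays geometrically, by Lemma 3.1. This produces times after which the output no longer depends on the past. The details are in Subsection A.2.

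### 3.3 Examples

In these examples $\Sigma=\{\mathbf 0,\mathbf 1\}$ and $k=1$. We print letters in bold to distinguish them from scalars.

**Example 3.5 (Rare runs).** Since $\mathbf 0+\mathbf 1=\diamond$, every word of length $n$ is equivalent to $\pm\mathbf 1^n$. By (2), $\nu(\mathbf 1^n)\le P(\mathbf 1^{n-1})$, so $\theta_n\le2^nP(\mathbf 1^{n-1})$. In particular, $\theta_4=0$ if $\mathbf{111}$ is null. This is the case for the processes in [1], which gave the first 1-dependent examples that are not 2-block factors.

**Example 3.6 (Fair bits).** Suppose that $X$ consists of independent fair bits. The linear functional that sends a word to $(-1)^{\text{number of ones}}$ vanishes on $\mathcal C_n$. Hence the coefficients of a cut approximation have absolute sum at least $1$, and $\theta_n=1$ for all $n$. The condition in Theorem 3.4 is therefore not necessary.

## 4 Finitary Codings for Finitely Dependent Colorings

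### 4.1 Bounding the Cut Complexity

We bound $\theta_n$ in two steps. The first rewrites each word in terms of at most three runs, each using only two colors. The second shows that long runs of this kind are very unlikely. Define three patterns of length one:

$$
Y_1=\mathbf 2+\mathbf 3,\qquad Y_2=\mathbf 1+\mathbf 3,\qquad Y_3=\mathbf 1+\mathbf 2 .
$$

**Lemma 4.1.** *Let $X$ be a stationary $k$-dependent $q$-coloring with $(k,q)=(1,4)$ or $(2,3)$. Every word of length $n$ has a cut approximation*

$$
\sum_{i+j+l=n}c_{ijl}\,Y_1^iY_2^jY_3^l\qquad\text{with}\qquad\sum_{i+j+l=n}|c_{ijl}|\le(3/2)^n .
$$

The reason is that $Y_1,Y_2,Y_3$ anticommute modulo $\equiv$, so that any product of them can be sorted. This is where the particular values of $k$ and $q$ enter. See Subsection B.1.

**Lemma 4.2.** *For either coloring in Theorem 2.4, if $i+j+l=n$ and $m=\lceil n/3\rceil-k\ge1$, then*

$$
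\nu\big(Y_1^iY_2^jY_3^l\big)\le\frac{2^m}{m!}.
$$

This follows from (1), because an alternating word stays proper only when an end letter is deleted. See Subsection B.2.

Since $\nu$ is a seminorm, the two lemmas give

$$
\theta_n\le\Big(\frac{3q}{2}\Big)^n\frac{2^m}{m!},\qquad m=\lceil n/3\rceil-k ,
$$

for all $n>3k$. The right side tends to $0$, so Theorem 3.4 yields our main result.

**Theorem 4.3.** *The 1-dependent 4-coloring and the 2-dependent 3-coloring of Holroyd and Liggett each have a finitary coding whose radius satisfies*

$$
\Pr(R>r)\le Ce^{-cr}\qquad(r\ge0)
$$

*for some $C,c>0$. Both colorings are exponentially regenerative. In particular, the conjecture stated in Section 1 is false for both pairs $(k,q)$.*

**Remark 4.4.** By a theorem of Schramm, presented in [4], no finitely dependent coloring is a function of a stationary finite-state Markov chain. Countably many states are known to suffice for the colorings in [8]. Theorem 4.3 shows that they also suffice for the two original colorings.

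### 4.2 Application: All Parameters and Higher Dimensions

There is no stationary 1-dependent 3-coloring [3]. A stationary 2-coloring is determined by its color at the origin, so it is not finitely dependent. Theorem 4.3 covers all the other parameters, since $k$ may be increased and colors may be left unused.

**Corollary 4.5.** *For integers $k\ge1$ and $q\ge2$, the following are equivalent.*

1. *There is a stationary $k$-dependent $q$-coloring of $\mathbb Z$.*
2. *There is such a coloring with a finitary coding whose radius has exponential tails.*
3. *Either $q\ge4$, or $q=3$ and $k\ge2$.*

Following [4], place an independent copy of the 4-coloring on every axis-parallel line of $\mathbb Z^d$, and give each vertex the vector of its $d$ colors. This coloring is proper. It is 1-dependent in the graph metric, because two sets at distance greater than $1$ meet each line in sets at distance greater than $1$. We can code each line by Theorem 4.3, using separate labels for each direction. The coding radius at a vertex is then at most the maximum of $d$ one-dimensional radii.

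**Corollary 4.6.** *For every $d\ge1$, there is a 1-dependent $4^d$-coloring of $\mathbb Z^d$ with a translation-equivariant finitary coding whose radius has exponential tails.*

## 5 Conclusion and Future Work

We have given a criterion for a finitely dependent process to have a finitary coding with exponential tails. We used it to disprove the conjecture that the minimal finitely dependent colorings need an infinite mean coding radius. Several questions remain.

- Does every stationary finitely dependent process on a finite alphabet have a coding with exponential tails, or at least with finite mean? The two colorings were the natural candidates for a counterexample.
- Does Theorem 4.3 hold for every stationary 1-dependent 4-coloring and 2-dependent 3-coloring? By Lemma 4.1, it would be enough to show that the probability of a two-color run always decays faster than exponentially.
- Our proof gives no explicit value of $c$. What is the best possible tail for these colorings?
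- Our coding reads from left to right and uses continuous labels. Can exponential tails be achieved by a coding that commutes with reflection and uses finitely many label values?

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

Given $w$, the variables $e_a/p_x(a)$ are independent exponentials with rates $p_x(a)$, and these rates sum to $1$. So $a_x$ has conditional law $p_x$, which proves the first claim.

For the second, choose $b$ with $p_x(b)\ge|\Sigma|^{-k}$. The inequality $e_{a_x}/p_x(a_x)\le e_b/p_x(b)$ gives $p_x(a_x)\ge\kappa$.

For the third, fix $w$. Let $p^-(a)$ and $p^+(a)$ be the infimum and supremum of $p_x(a)$ over $x\in\mathcal X$. On the event that $e_a/p^-(a)<e_b/p^+(b)$ for all $b\ne a$, every $x\in\mathcal X$ has $a_x=a$. These events are disjoint for different $a$, and the one indexed by $a$ has probability at least $p^-(a)/\sum_bp^+(b)$. Since $\sum_bp^+(b)\ge1$, the conditional probability of a split is at most

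$$
1-\frac{\sum_ap^-(a)}{\sum_ap^+(a)}\le\sum_a\big(p^+(a)-p^-(a)\big)=\frac1{P(w)}\sum_a\sup_{x,y\in\mathcal X}|s_x(aw)-s_y(aw)|.
$$

Averaging over $w$ finishes the proof. ∎

### A.2 Proof of Theorem 3.4

We define a seminorm on the span of the states and bound the effect of reading a long word (Lemma A.1). We then show that long words bring states together (Lemma A.2). This gives regeneration times for a sequence of updates (Lemmas A.3 and A.4), from which we build the coding.

**The seminorm.** We have $s_x(uv)=s_x(u)s_{xu}(v)$ if $xu$ is a past, and $s_x(uv)=0$ otherwise. Hence

$$
\nu(NN')\le\nu(N)\,\nu(N').\tag{3}
$$

Products of cut approximations are cut approximations, so $\theta_{m+n}\le\theta_m\theta_n$. Each $\theta_n$ is finite, and the hypothesis therefore implies $\theta_n\to0$.

Fix $L$ with $\theta_L+\theta_{L+1}<1$, and let $\mathcal W=\Sigma^L\cup\Sigma^{L+1}$. For each $w\in\mathcal W$, choose a cut approximation $N_w$ and a number $\rho_w>\nu(N_w)$ so that

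$$
\rho:=\sum_{w\in\mathcal W}\rho_w<1 .
$$

Put $\lambda=\max_{w\in\mathcal W}\nu(N_w)/\rho_w$, so that $\lambda<1$.

Let $E$ be the space of finite real linear combinations of states. For $s\in E$ and a pattern $f$, define $sT_f$ by $(sT_f)(v)=s(fv)$. Then $sT_{fg}=(sT_f)T_g$. For a word $u$, we have $s_xT_u=s_x(u)s_{xu}$, read as $0$ if $xu$ is null. So $T_f$ maps $E$ to itself. For $j\ge0$, define

$$
\|s\|_j=\max\frac{|s(N_{w_1}\cdots N_{w_j}v)|}{\rho_{w_1}\cdots\rho_{w_j}},\qquad\|s\|=\sup_{j\ge0}\|s\|_j .
$$

The maximum is over $w_1,\dots,w_j\in\mathcal W$ and all words $v$ of length at most $L+1$, including $\varnothing$. By (3), every state satisfies

$$
\|s_x\|_j\le\lambda^j\quad(j\ge1),\qquad\|s_x\|=\|s_x\|_0=1.\tag{4}
$$

Thus $\|\cdot\|$ is a finite seminorm on $E$. Directly from its definition,

$$
|s(\varnothing)|\le\|s\|,\qquad\|sT_{N_w}\|\le\rho_w\|s\|.\tag{5}
$$

The first lemma is an inequality of Doeblin–Fortet type [12].

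**Lemma A.1.** *There is a constant $C$ such that, for every $n\ge L^2$ and every nonempty bounded set $\mathcal S\subset E$,*

$$
\sum_{z\in\Sigma^n}\sup_{s\in\mathcal S}\|sT_z\|\le\rho^{\,n/(L+1)}\sup_{s\in\mathcal S}\|s\|+C\sum_{j\ge0}\rho^j\sup_{s\in\mathcal S}\|s\|_j .
$$

*Proof.* For $w\in\mathcal W$, let $D_w=w-N_w$. Fix an expression for $D_w$ as a combination of null words and patterns $u\diamond v$. A null word acts as zero on $E$, since any word containing it is null. By (2), for $s\in E$ and any word $y$,

$$
sT_{u\diamond vy}=s(u)\,P(vy)\,s_{vy},
$$

read as $0$ if $vy$ is null. Here $|s(u)|\le\|s\|_0$ and $P(vy)\le P(y)$. By (4), there is a constant $C'$, independent of $w$, $y$ and $s$, such that

$$
\|sT_{D_wy}\|\le C'P(y)\|s\|_0 .\tag{6}
$$

Since $n\ge L^2$, we can write $n$ as an ordered sum of $m\ge n/(L+1)$ terms, each equal to $L$ or $L+1$. Fix one such sum, and factor each $z\in\Sigma^n$ accordingly as $z=w_1\cdots w_m$. Replacing the factors from left to right gives

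$$
z=N_{w_1}\cdots N_{w_m}+\sum_{j=0}^{m-1}N_{w_1}\cdots N_{w_j}\,D_{w_{j+1}}\,w_{j+2}\cdots w_m .
$$

Apply (5) to the first term. In the term indexed by $j$, apply (6) with $sT_{N_{w_1}\cdots N_{w_j}}$ in place of $s$. We obtain

$$
\|sT_z\|\le\rho_{w_1}\cdots\rho_{w_m}\|s\|+C'\sum_{j=0}^{m-1}\rho_{w_1}\cdots\rho_{w_j}\,P(w_{j+2}\cdots w_m)\,\|s\|_j .
$$

Take the supremum over $\mathcal S$ and sum over $z$. Each factor $\rho_{w_i}$ sums to at most $\rho$, the probabilities sum to $1$, and there are at most $|\Sigma|^{L+1}$ choices of $w_{j+1}$. ∎

Let $\mathcal B=\{s\in E:\|s\|\le1\}$ and $\gamma(z)=\sup_{s\in\mathcal B}\|sT_z\|$. Lemma A.1 gives a constant $C_0$ such that

$$
\sum_{z\in\Sigma^n}\gamma(z)\le C_0\qquad(n\ge L^2).\tag{7}
$$

**Merging of states.** For $s,t\in E$, let $[s,t]=t(\varnothing)s-s(\varnothing)t$. This is bilinear, satisfies $[t,t]=0$, and obeys $\|[s,t]\|\le2\|s\|\|t\|$. For words $z$ of length $n\ge L^2$, define

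$$
\Delta(z)=\sup_{s,t\in\mathcal B}\big\|[sT_z,tT_z]\big\|,\qquad\delta_n=\sum_{z\in\Sigma^n}\Delta(z)^{1/2}.
$$

These numbers are finite by (7). If $xz$ and $yz$ are pasts, then

$$
s_x(z)s_y(z)\,(s_{xz}-s_{yz})=[s_xT_z,s_yT_z]=[(s_x-s_y)T_z,s_yT_z],
$$

and therefore

$$
\|s_{xz}-s_{yz}\|\le\frac{\Delta(z)}{s_x(z)s_y(z)}\,\|s_x-s_y\|.\tag{8}
$$

The sum $\delta_n$ is modeled on a sum of norms of exterior squares used for quantum trajectories in [13]. The first step of the next proof is a form of the merging argument of Blackwell and Dubins [14].

**Lemma A.2.** *We have $\delta_n\to0$ as $n\to\infty$.*

*Proof.* **Step 1.** We show that, for fixed $s,t\in E$,

$$
\sum_{z\in\Sigma^n}\big\|[sT_z,tT_z]\big\|^{1/2}\to0 .\tag{9}
$$

By bilinearity and the subadditivity of the square root, we may assume that $s=s_x$ and $t=s_y$. Put $\mu(z)=\sqrt{s_x(z)s_y(z)}$ and $h_n=\sum_{z\in\Sigma^n}\mu(z)\le1$. Only words with $\mu(z)>0$ contribute to (9), and each contributes $\mu(z)\|s_{xz}-s_{yz}\|^{1/2}$. For such $z$ and for $\ell\ge1$, let

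$$
g_\ell(z)=1-\sum_{v\in\Sigma^\ell}\sqrt{s_{xz}(v)s_{yz}(v)}=\frac12\sum_{v\in\Sigma^\ell}\Big(\sqrt{s_{xz}(v)}-\sqrt{s_{yz}(v)}\Big)^2 .
$$

Then $\sum_z\mu(z)g_\ell(z)=h_n-h_{n+\ell}$. In particular, $h_n$ is nonincreasing, so $h_n-h_{n+\ell}\to0$ for each fixed $\ell$.

Fix $J\ge1$ and take $\ell=J(L+1)$. The seminorms $\|\cdot\|_j$ with $j<J$ involve finitely many patterns, all of length at most $\ell$. The value of a state on each of these patterns is a fixed linear combination of its values on $\Sigma^\ell$. By the Cauchy–Schwarz inequality,

$$
\sum_{v\in\Sigma^\ell}|s_{xz}(v)-s_{yz}(v)|\le\sqrt{8g_\ell(z)} .
$$

Using (4) for $j\ge J$, we get $\|s_{xz}-s_{yz}\|\le2\lambda^J+C_J\sqrt{g_\ell(z)}$ for a constant $C_J$. By Hölder's inequality, the sum in (9) is at most

$$
(2\lambda^J)^{1/2}+C_J^{1/2}\,(h_n-h_{n+\ell})^{1/4}.
$$

Letting $n\to\infty$ and then $J\to\infty$ proves (9).

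**Step 2.** We move the supremum over $\mathcal B$ inside the sum. Fix $\eta>0$, and choose $J$ with $\rho^J\le\eta$. The seminorms $\|\cdot\|_j$ with $j<J$ are defined by finitely many linear functionals, each bounded on $\mathcal B$. So there is a finite set $\mathcal F\subset\mathcal B$ such that every $s\in\mathcal B$ has some $s'\in\mathcal F$ with $s-s'$ in

$$
\mathcal S=\{t\in E:\ \|t\|\le2,\ \|t\|_j\le\eta\text{ for all }j<J\}.
$$

Put $b(z)=\sup_{t\in\mathcal S}\|tT_z\|$. By Lemma A.1,

$$
\sum_{z\in\Sigma^n}b(z)\le2\rho^{\,n/(L+1)}+\frac{3C\eta}{1-\rho}.
$$

Replacing first $s$ and then $t$ by members of $\mathcal F$ gives

$$
\Delta(z)\le\sum_{s',t'\in\mathcal F}\big\|[s'T_z,t'T_z]\big\|+4\gamma(z)b(z).
$$

Take square roots and sum over $z$. The terms indexed by $\mathcal F$ tend to $0$ by (9). For the last term, use Cauchy–Schwarz and (7). This gives

$$
\limsup_{n\to\infty}\delta_n\le2\Big(\frac{3CC_0\,\eta}{1-\rho}\Big)^{1/2}.
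$$

Since $\eta$ was arbitrary, the lemma follows. ∎

**The effect of one update.** For a nonempty set $\mathcal X$ of pasts, let $d(\mathcal X)=\sup_{x,y\in\mathcal X}\|s_x-s_y\|$. Consider an update of length $n\ge L^2+k$. By (5), $|s(z)|\le\gamma(z)\|s\|$. So Lemma 3.1(3) and (7) give

$$
\Pr(\text{the update splits }\mathcal X)\le\min\{1,C_0\,d(\mathcal X)\}\le\big(C_0\,d(\mathcal X)\big)^{1/4}.\tag{10}
$$

If it does not split $\mathcal X$, let $\mathcal X'$ be the resulting set of pasts. By (8) and Lemma 3.1(2),

$$
d(\mathcal X')\le\Lambda\,d(\mathcal X),\qquad\text{where}\quad\Lambda=\frac{\max_{a\in\Sigma^k}\Delta(aw)}{(\kappa P(w))^2}.\tag{11}
$$

The constant $C_1=\mathbf E[\kappa^{-1/2}]$ is finite, because $\mathbf E[(e_a/e_b)^{1/2}]<\infty$ for all $a,b$. Since $\kappa$ and $w$ are independent, Jensen's inequality gives

$$
\mathbf E[\Lambda^{1/4}]\le C_1\left(\mathbf E\,\frac{\max_a\Delta(aw)^{1/2}}{P(w)}\right)^{1/2}\le C_1\,\delta_n^{1/2}.\tag{12}
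$$

Put $\kappa_0=|\Sigma|^{-k}/2$. By Lemma A.2, we can fix $M\ge L^2+k$ such that

$$
C_1\sup_{n\ge M}\delta_n^{1/2}\le\frac13,\qquad\left(\frac{2C_0\,\delta_{M-k}^2}{\kappa_0^2}\right)^{1/4}\le\frac13 .\tag{13}
$$

By averaging, there is a non-null word $w^*$ of length $M-k$ with $\Delta(w^*)^{1/2}\le\delta_{M-k}P(w^*)$. Define

$$
\mathcal X^*=\{yw^*:\ y\text{ is a past and }s_y(w^*)\ge\kappa_0P(w^*)\}.
$$

This set contains $w^*$. By (4) and (8),

$$
d(\mathcal X^*)\le2\delta_{M-k}^2/\kappa_0^2.\tag{14}
$$

Call an update *special* if $w=w^*$ and $\kappa\ge\kappa_0$. A special update turns every past $x$ into a member of $\mathcal X^*$, because Lemma 3.1(2) gives

$$
s_{xa_x}(w^*)\ge s_x(a_xw^*)\ge\kappa_0P(w^*).
$$

**Regeneration.** Split each label $U_i$ into a fair bit and an independent uniform variable. Call a site a *marker* if its bit is $1$ and the next $M-1$ bits are $0$. A *cell* is an interval that starts at a marker and ends just before the next one. Use the uniform variable at each marker to sample an update whose length is the length of that cell. Number the cells from left to right so that cell $0$ contains the origin.

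The word $10^{M-1}$ cannot overlap itself, so the markers form a stationary renewal process. Thus the cell lengths and updates are independent from cell to cell. They are identically distributed, except that cell $0$ is size-biased. All lengths are at least $M$ and have exponential tails. Each cell is special with positive probability.

The *test at $i$* starts from the set $\mathcal X^*$ and applies the updates of cells $i+1,i+2,\dots$ to all its members. It *fails* at the first cell whose update splits the current set. For $j>i$, let $G_{i,j}$ be the event that it does not fail at any of the cells $i+1,\dots,j$. This event depends only on those cells. Put $G_{i,\infty}=\bigcap_{j>i}G_{i,j}$. Call cell $i$ a *regeneration* if it is special and $G_{i,\infty}$ occurs.

In the next two lemmas the cells are i.i.d., with the law that is not size-biased.

**Lemma A.3.** *There are $C,c>0$ such that the probability that none of the cells $1,\dots,n$ is a regeneration is at most $Ce^{-cn}$.*

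*Proof.* Let $\Lambda_j$ be the variable in (11) for cell $j$, and let $\ell\ge1$. If the test at $i$ has not failed before cell $i+\ell$, then the set entering that cell has diameter at most $d(\mathcal X^*)\Lambda_{i+1}\cdots\Lambda_{i+\ell-1}$. By independence and (10)–(14),

$$
\Pr(\text{the test at }i\text{ fails at cell }i+\ell)\le\big(C_0\,d(\mathcal X^*)\big)^{1/4}\,3^{-(\ell-1)}\le3^{-\ell}.
$$

In particular, the test fails with probability at most $1/2$.

Now scan the cells from cell $1$ onward, in rounds. In each round, wait for a special cell and run its test. If the test fails, begin a new round at the next cell. Each round begins at a stopping time and uses fresh cells.

Let $D$ be the number of cells used by a round, with $D=\infty$ if its test never fails. The waiting time is geometric and independent of the test. So $\mathbf E[e^{tD};D<\infty]<1$ for all small $t>0$. Summing over the number of failed rounds shows that their total length, plus the last waiting time, has a finite exponential moment. The special cell found in the last round is a regeneration. ∎

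**Lemma A.4.** *Condition on cell $0$ being a regeneration, and let $0=j_0<j_1<\cdots$ be the successive regenerations. Then the finite sequences of updates in the cells $j_m+1,\dots,j_{m+1}$, for $m\ge0$, are i.i.d. Their total lengths have exponential tails.*

*Proof.* Suppose that $j$ is a regeneration and $i<j$. After cell $j$, all the pasts in the test at $i$ lie in $\mathcal X^*$, so no later update splits them. Hence $G_{i,\infty}$ occurs if and only if $G_{i,j}$ does.

Let $A_j$ be the event that $G_{0,j}$ occurs, cell $j$ is special, and there is no special cell $i$ with $0<i<j$ for which $G_{i,j}$ occurs. The preceding observation gives

$$
G_{0,\infty}\cap\{\text{the first regeneration after }0\text{ is }j\}=A_j\cap G_{j,\infty}.
$$

The event $A_j$ depends only on cells $1,\dots,j$, and $G_{j,\infty}$ depends only on later cells. So, under the conditioning, the first sequence of updates is independent of the cells that follow it. Those cells again have the i.i.d. law conditioned on their test never failing. Induction proves the first assertion.

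The conditioning event has positive probability, so Lemma A.3 shows that $j_1$ has exponential tails. If the first $j_1$ cells have total length greater than $r$, then either $j_1>\varepsilon r$ or the first $\lfloor\varepsilon r\rfloor$ cells have total length greater than $r$. For a small fixed $\varepsilon>0$, the second event has exponentially small probability by Chernoff's bound. ∎

We are now ready to construct the coding. It is a form of coupling from the past [15], with regeneration times used as in [16].

*Proof of Theorem 3.4.* Return to the stationary sequence of cells. Its law has a density with respect to the i.i.d. law, proportional to the length of cell $0$. This density is square integrable. By Cauchy–Schwarz, the exponential bound of Lemma A.3 therefore holds, with new constants, for any $n$ consecutive cells. In particular, there are almost surely regenerations arbitrarily far to the left and to the right.

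For each cell $j$, choose a special cell $i<j$ for which $G_{i,j}$ occurs. Any earlier regeneration qualifies. Define the output on cell $j$ to be the common word written there by the test at $i$. The choice of $i$ does not matter. Indeed, if $i<i'<j$ both qualify, then after cell $i'$ all the pasts in the test at $i$ lie in $\mathcal X^*$, so they write the same word on cell $j$ as the test at $i'$. This rule commutes with translations. It is measurable because there are only countably many pasts.

*The radius.* To compute the output at the origin, search leftward for a special cell $i<0$ for which $G_{i,0}$ occurs. Checking a given $i$ uses only the labels in cells $i,\dots,0$ and the next $M$ bits. The search ends no later than the last regeneration before cell $0$. So the number of cells searched has exponential tails. As in the proof of Lemma A.4, so does their total length. Hence the coding radius has exponential tails.

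*The law.* Start from the empty past and apply the updates of cells $-n,-n+1,\dots$. Condition on the markers. By Lemma 3.1(1) and induction, the resulting sequence of letters has the law of $X$ on the half-line that starts with cell $-n$.

Fix a finite interval $I\subset\mathbb Z$. Almost surely, for all large $n$, this run passes through a regeneration lying to the left of $I$. Its past then belongs to $\mathcal X^*$, so from that point on it agrees with the output. Letting $n\to\infty$ shows that the output on $I$ has the law of $(X_i)_{i\in I}$.

*Regeneration.* Cut $\mathbb Z$ at the right end of every regeneration cell. This partition is jointly stationary with the output. The output between two successive cuts is a fixed function of the updates between them, obtained by applying those updates to the past $w^*$. Given a cut just before the origin, the cells have the i.i.d. law conditioned on the preceding cell being a regeneration. By Lemma A.4, the successive output words are then i.i.d., and their lengths have exponential tails. Thus $X$ is exponentially regenerative. ∎

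## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

Put $H=\mathbf 1+\mathbf 2+\mathbf 3=(Y_1+Y_2+Y_3)/2$. We first show that

$$
HH\equiv0.\tag{15}
$$

If $(k,q)=(2,3)$, then $HH=\diamond$. If $(k,q)=(1,4)$, then $H+\mathbf 4=\diamond$. In that case $H\equiv-\mathbf 4$, so $HH\equiv\mathbf{44}$, which is a null word. This proves (15).

Next, expanding the products gives

$$
Y_2Y_3+Y_3Y_2=2\cdot\mathbf{11}+\mathbf{12}+\mathbf{21}+\mathbf{13}+\mathbf{31}+\mathbf{23}+\mathbf{32}=HH+\mathbf{11}-\mathbf{22}-\mathbf{33}.
$$

The last three words are null. By (15), and by the same computation with the colors $1,2,3$ permuted,

$$
Y_bY_c\equiv-Y_cY_b\qquad(b\ne c).\tag{16}
$$

For $c\in\{1,2,3\}$, the letter $\mathbf c$ equals $H-Y_c$. When $q=4$, we also have $\mathbf 4\equiv-H$. So every letter is equivalent to a pattern of the form $(\pm Y_1\pm Y_2\pm Y_3)/2$.

It follows that a word of length $n$ is equivalent to a sum of $3^n$ products of $Y_1,Y_2,Y_3$, each with coefficient $\pm2^{-n}$. By (16), each such product is equivalent to $\pm Y_1^iY_2^jY_3^l$ for some $i+j+l=n$. Collecting terms proves the lemma. ∎

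### B.2 Proof of Lemma 4.2

Fix $c\in\{1,2,3\}$, and let $\alpha_m=P(Y_c^m)$. This is the probability that $m$ consecutive sites use only the two colors in $Y_c$. For $m\ge1$, exactly two proper words contribute, namely the two alternating words.

Let $m\ge2$. Deleting an interior letter of an alternating word gives an improper word. Deleting its first or its last letter gives the two alternating words of length $m-1$, one each. So (1) yields

$$
\alpha_m=\frac{2}{(q-2)m+2}\,\alpha_{m-1}\le\frac2m\,\alpha_{m-1}.
$$

Since $\alpha_1\le1$, we have $\alpha_m\le2^m/m!$.

The pattern $Y_1^iY_2^jY_3^l$ has coefficients in $\{0,1\}$. It describes an event on the sites $1,\dots,n$ that forces some run of $\lceil n/3\rceil$ consecutive sites to use only the colors in one $Y_c$. The position of this run and the index $c$ depend only on $i,j,l$.

Discard the first $k$ sites of the run. The remaining $m=\lceil n/3\rceil-k$ sites are at distance greater than $k$ from all nonpositive sites, so their colors are independent of the past. Therefore $s_x(Y_1^iY_2^jY_3^l)\le\alpha_m\le 2^m/m!$ for every past $x$. ∎
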